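# Densities of the mean and the random moments of neutral-to-the-right priors

Claude

*Autonomous unpublished manuscript*

## Summary

A homogeneous neutral-to-the-right prior is specified by a driftless subordinator and a prior guess. We ask which subordinators give a random mean with a density for every continuous prior guess having finite mean. This happens if and only if some marginal law of the subordinator is not carried by a set of Hausdorff dimension zero. In that case the first $d$ moments of the random distribution, when finite, have a joint density for every $d$. Otherwise the law of the mean is carried by a set of dimension zero for a generic prior guess. In particular, infinite activity does not ensure a density, contrary to a published criterion. For general increasing additive processes we give a sufficient condition on the small jumps whose order of growth cannot be lowered.

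*Some key words*: Absolute continuity; Bayesian nonparametrics; Exponential functional; Hausdorff dimension; Increasing additive process; Neutral-to-the-right prior; Sum-product estimate.

## 1. Introduction

The neutral-to-the-right priors of Doksum (1974) are random distribution functions $F(t)=1-e^{-\xi_t}$, where $\xi$ is an increasing additive process. Epifani et al. (2003) studied their means through the exponential functional $I=\int e^{-\xi_t}\,dt$. Since they approximate the law of $I$ by a maximum entropy density, they need this law to be absolutely continuous, and they state two sufficient conditions. Their Proposition 2 allows any subordinator, run with a smooth clock. Their Proposition 3 allows any clock, provided there are infinitely many jumps in every interval.

Much is known when the clock is regular. Carmona et al. (1997) and Pardo et al. (2013) study the density for Lévy processes. Bertoin et al. (2008) obtain densities for more general integrals by a stratification argument, and Vostrikova (2020) treats additive processes with a Gaussian component. Minchev & Savov (2025) survey the Lévy case. For related random series, Peres et al. (2006) prove absolute continuity when the multipliers have a density, and Lindner & Sato (2009) find singular laws among Poisson-driven integrals. The positive results draw on a component that is already absolutely continuous, such as a jump time, a jump size or a Brownian motion.

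The clock of a neutral-to-the-right prior is determined by the prior guess, which the statistician chooses freely. It is therefore natural to ask which Lévy measures produce a density *whatever the continuous prior guess*. To our knowledge this class has not been investigated beyond Proposition 3 of Epifani et al. (2003), according to which it contains every infinite Lévy measure.

We determine the class exactly, and find that this proposition is false as stated. The dividing line is Hausdorff dimension zero. With jumps of sizes $1/k!$, each at unit rate, the mean is singular for a generic prior guess. With jumps of sizes $2^{-k}$, any number of finite moments of $F$ have a joint density for every continuous prior guess, although the nondegenerate variables $F(t)$ are all singular. The particular priors used by Epifani et al. (2003) are not affected.

The proof views $\xi$ as generating a product of independent affine maps. An arbitrary clock removes all stationarity, and constants may deteriorate arbitrarily fast along the product. The smoothing must therefore be achieved by a bounded number of factors. Deriving a density from an $L^2$ contraction at high frequencies is a strategy used by Bourgain (2012) for stationary measures. We obtain the contraction from a commutator identity and two external results: the Fourier decay of products, due to Bourgain (2010) and sharpened by Orponen et al. (2024), and the matchings with few crossings of Chazelle & Welzl (1989).

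In § 2 we fix notation. The main results are in § 3 and examples are in § 4. All proofs are given in the Appendix.

## 2. Random moments and random affine maps

Let $\xi$ be an increasing additive process on $[0,b)$, $b\le\infty$, without drift or fixed discontinuities, such that $\xi_t\to\infty$ as $t\uparrow b$. Its jumps form a Poisson process. We write $\nu_{s,t}$ for the Lévy measure of $\xi_t-\xi_s$.

The prior is *homogeneous*, and $\xi$ is *parameterised*, if $\xi_t=\zeta_{\gamma(t)}$ for a driftless subordinator $\zeta$ with Lévy measure $\nu\ne0$ on $(0,\infty)$. The clock $\gamma$ and the prior guess $F_0=E(F)$ are related by
$$
\gamma(t)=-\psi^{-1}\log\{1-F_0(t)\},\qquad \psi=\int(1-e^{-x})\,\nu(dx).
$$
With the convention $\zeta_\infty=\infty$, this defines $F$ for any distribution function $F_0$ on $[0,\infty)$. We call $F_0$ continuous if it has no atom.

Put $M_k=\int t^k\,dF(t)$, so that $M_1=I$. For fixed $d\geq 1$,
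$$
M=(M_1,\ldots,M_d)=\int_0^b e^{-\xi_t}v(t)\,dt,\qquad v(t)=(1,2t,\ldots,dt^{d-1}).
$$
This vector is almost surely finite if $F_0$ has a finite moment of order $d$.

A *block* is an interval $B=(s,t]$ with $s<t<b$. We attach to it
$$
\Delta=\xi_t-\xi_s,\qquad S=e^{-\Delta},\qquad A=\int_s^t e^{-(\xi_u-\xi_s)}v(u)\,du,
$$
and the map $\Phi(y)=A+Sy$ of $\mathbb R^d$. Disjoint blocks have independent maps, and the map of a union of consecutive blocks is the composition of their maps. Moreover $M=\Phi_{(0,t]}(R_t)$, where $R_t$ depends only on the jumps after $t$. For a unit vector $\theta$ we write $\Phi^\theta(y)=\theta\cdot A+Sy$, $y\in\mathbb R$. This projection respects composition.

A law is *zero-dimensional* if it is carried by a Borel set of Hausdorff dimension zero. The following descriptions are standard.

**Lemma 1.** *For a law $\mu$ on $\mathbb R$ the following are equivalent:*

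(i) *$\mu$ is zero-dimensional;*

(ii) *for every $\varepsilon\in(0,1)$ there are finitely many open intervals $U_l$ with $\sum|U_l|^\varepsilon<\varepsilon$ and $\mu(\bigcup U_l)>1-\varepsilon$;*

(iii) *for every $\varepsilon>0$, $\mu$-almost every point lies in infinitely many dyadic intervals $D$ of length at most one with $\mu(D)>|D|^\varepsilon$;*

(iv) *there are no $\kappa\in(0,1]$, $C<\infty$ and compact $K$ with $\mu(K)>0$ such that $\mu(K\cap U)\le C|U|^\kappa$ for all intervals $U$.*

## 3. Main results

### 3·1. *Homogeneous priors*

Let $\mathcal P$ be the space of distribution functions on $[0,\infty)$ with finite mean. It is complete under the distance $\int|F_0-F_1|\,dt$.

**Theorem 1.** *Let $\zeta$ be a driftless subordinator with Lévy measure $\nu\ne0$. For the homogeneous priors based on $\zeta$, the following are equivalent.*

(a) *For some $t>0$, the law of $\zeta_t$ is not zero-dimensional.*

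(b) *For every continuous $F_0\in\mathcal P$, the mean $I$ has a density.*

(c) *For every $d$ and every continuous $F_0$ such that $M_d<\infty$ almost surely, $(M_1,\ldots,M_d)$ has a density on $\mathbb R^d$.*

*If* (a) *fails, there is a dense $G_\delta$ subset of $\mathcal P$, consisting of continuous and strictly increasing prior guesses, on which the law of $I$ is zero-dimensional.*

Thus any positive dimension, however small, gives a joint density to the mean, variance and skewness of $F$ when the third moment is finite. Dimension zero does not even give a density to the mean in general.

*Remark 1.* The hypothesis of Proposition 3 of Epifani et al. (2003) is that $\int(1+x^2)^{-1}\nu_{s,t}(dx)=\infty$ for all $s<t$. It holds whenever $\nu$ is infinite and $\gamma$ is strictly increasing, so Theorem 1 and § 4·1 provide counterexamples. The hypothesis excludes atoms of the increments but does not give them densities. Moreover, absolute continuity need not survive the monotone limit taken in their proof.

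### 3·2. *General increasing additive processes*

A valid criterion is obtained by counting the dyadic scales at which jumps occur. Set
$$
Q_n(s,t)=\sum_{k=1}^n\min\{1,\ \nu_{s,t}(2^{-k},2^{1-k}]\}.
$$

**Theorem 2.** *Let $\xi$ be as in § 2. Suppose that there is $c_0>0$ such that, for every $s<b$, some $t\in(s,b)$ satisfies*
$$
\liminf_{n\to\infty}Q_n(s,t)/n\ge c_0. \tag{1}
$$
*Then $(M_1,\ldots,M_d)$ has a density whenever it is almost surely finite. If $n$ in the denominator of* (1) *is replaced by any positive sequence $h(n)=o(n)$, the conclusion fails, even for $d=1$ and homogeneous priors.*

Both theorems rest on one proposition. Call a block $(s,t]$ *$(\kappa,p)$-regular* if it satisfies the following two conditions.

(R1) There is a compact set $K$ such that the event $G=\{\Delta\in K\}$ has probability at least $p$, and $P(\Delta\in K\cap U)\le C|U|^\kappa$ for some $C$ and all intervals $U$.

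(R2) Either the jump intensity on the block has the form $d\gamma(u)\,\nu(dx)$, or $\nu_{s,t}(r,\infty)\ge(\log 1/r)^{1/4}$ for all small $r$.

**Proposition 1.** *Suppose that, for some $\kappa\in(0,1]$ and $p>0$, there is an infinite sequence of consecutive $(\kappa,p)$-regular blocks. Then $(M_1,\ldots,M_d)$ has a density whenever it is almost surely finite.*

The set $K$ and the constant $C$ may vary from block to block without restriction.

*Remark 2.* The densities in Theorems 1 and 2 persist a posteriori. Given exact or right-censored observations smaller than some $t<b$, the posterior is neutral-to-the-right and its increments after $t$ keep their prior law (Ferguson & Phadia, 1979). The proof of Proposition 1 applies equally to $R_t$, and $M=\Phi_{(0,t]}(R_t)$ is an independent invertible affine image of it.

## 4. Examples

### 4·1. *Lacunary jump sizes*

**Corollary 1.** *Let $\nu=\sum_{k\ge1}\delta_{a_k}$, where $0<a_{k+1}\le a_k/2$. The conditions of Theorem 1 hold if and only if $\inf_k a_k^{1/k}>0$.*

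Hence they fail for $a_k=1/k!$ and hold for $a_k=2^{-k}$. In the latter case the characteristic function of $\zeta_t$, $t>0$, has the same nonzero modulus at all the points $2^{n+1}\pi$, $n\geq 1$. The law of $\zeta_t$ is continuous and of pure type (Sato, 1999, § 27), so it is singular. The moments of $F$ have a joint density nonetheless, even when the prior guess is continuous and singular.

### 4·2. *Finite Lévy measures and the usual priors*

If $\nu$ is finite, condition (a) says that some convolution power of $\nu$ is not zero-dimensional. Jumps with a Cantor distribution qualify. Jumps with a discrete distribution do not.

When jump times or jump sizes are absolutely continuous, the density of the mean can be obtained by moving a single jump, in the spirit of Bertoin et al. (2008). Let $\Pi$ be the jump intensity and put $I_t=\int_0^te^{-\xi_u}\,du$. By the Mecke formula (Last & Penrose, 2017, Theorem 4.1), $P(I\in E)=0$ whenever
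$$
\int P\{I_t+e^{-x}(I-I_t)\in E\}\,\Pi(dt,dx)=0.
$$
The expression in braces is strictly monotone and locally bi-Lipschitz in each of $t$ and $x$. Three consequences follow for an almost surely finite mean.

First, a homogeneous prior with continuous prior guess has a mean without atoms, so the singular laws in Theorem 1 are singular continuous. Secondly, such a mean has a density if $\gamma$ is absolutely continuous, which confirms Proposition 2 of Epifani et al. (2003). Thirdly, the mean has a density if $\Pi$ is absolutely continuous in $x$ given $t$, as it is for the generalised gamma and beta-Stacy priors.

We do not know whether an absolutely continuous prior guess suffices for every nonhomogeneous prior, where the size of a jump may be an arbitrary function of its time.

## Appendix

### *Proofs*

*Proof of Lemma 1.* The definition of Hausdorff measure gives (i) ⇒ (ii). For the converse, take the upper limit of the covers corresponding to $\varepsilon=2^{-n}$. The mass distribution principle gives (i) ⇒ (iv).

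If (iii) fails, there are $\varepsilon$, $n_0$ and a compact set $K$ of positive mass such that every dyadic interval $D$ of generation at least $n_0$ meeting $K$ has $\mu(D)\le|D|^\varepsilon$. Then (iv) fails.

Finally, in any Euclidean space, the points that lie for infinitely many $n$ in one of $2^{n\varepsilon}$ prescribed cubes of side $2^{-n}$ form a set of dimension at most $\varepsilon$. This gives (iii) ⇒ (i). □

We use two published results.

**Fact A** (Orponen et al., 2024, Corollary 1.10; see also Bourgain, 2010). *Let $k\ge2$, $s\in(0,1]$ and $ks>1$. There is $\tau=\tau(k,s)>0$ with the following property. If $X_1,\ldots,X_k$ are independent bounded variables whose laws have finite $s$-energy $\iint|x-y|^{-s}\mu_j(dx)\mu_j(dy)$, then $|E\exp(i\omega X_1\cdots X_k)|\le C|\omega|^{-\tau}$ for some $C$ and all $\omega\neq0$.*

**Fact B** (Chazelle & Welzl, 1989; Matoušek, 1999, § 5.4). *Let $D\ge2$ and let $n$ be even. Any $n$ points of $\mathbb R^D$ can be grouped into pairs so that, for every closed half-space, at most $C_Dn^{1-1/D}$ pairs have exactly one member in it.*

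The next five lemmas each concern finitely many consecutive $(\kappa,p)$-regular blocks. We write $P^*$ for the probability conditional on their events $G$. Under $P^*$ the blocks remain independent, their increments are at most some $L$, and their vectors $A$ are bounded.

Constants $C$ and $c$ may depend on the blocks, but never on $\theta,x,y,r,\omega$ or $N$. The exponents $\eta,\delta,\varepsilon$ below depend only on $\kappa$ and $d$. The number $r>0$ is small, and $\ell=\log(1/r)$.

We begin with a logarithmic bound on concentration. The counting step in its first case is of Littlewood–Offord type (Erdős, 1945).

**Lemma A1.** *Let $\Phi$ be the map of one regular block on which $\theta\cdot v\ge0$, and fix $a>0$. Let $U$ be an interval of length at most $r$. If $y\ge a$ or $U\subset(-\infty,-a]$, then $P^*\{\Phi^\theta(y)\in U\}\le C\ell^{-1/8}$, where $C$ may depend on $a$.*

*Proof.* Let the block be $(s,t]$. Put $Y=\Phi^\theta(y)$ and
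$$
\alpha(u)=\int_s^ue^{-(\xi_w-\xi_s)}\,\theta\cdot v(w)\,dw\ge0.
$$
Inserting a jump of size $J$ at time $u$ changes $Y$ into
$$
\alpha(u)+e^{-J}\{Y-\alpha(u)\}. \tag{A1}
$$
Call a configuration of jumps *admissible* if $\Delta\le L$ and $Y\in U$. For such a configuration, $Y-\alpha(u)\ge Sy\ge ae^{-L}$ if $y\ge a$, while $Y-\alpha(u)\le-a$ if $U\subset(-\infty,-a]$. In both cases
$$
|Y-\alpha(u)|\ge ae^{-L}\qquad(s<u\le t). \tag{A2}
$$
It suffices to bound the unconditional probability of $G\cap\{Y\in U\}$. Let $m=\nu_{s,t}(r,\infty)$, and call a jump *large* if it exceeds $r$.

*Case 1: $m\ge\ell^{1/4}$.* Represent the large jumps as the first $\mathcal N$ terms of an independent identically distributed sequence, where $\mathcal N$ is Poisson with mean $m$. Condition on that sequence and on the small jumps, and insert the large jumps one at a time.

If $y\ge a$, the successive values of $Y$ decrease. If $U\subset(-\infty,-a]$, they increase while they are at most $\sup U$. In that case they cannot return after exceeding $\sup U$, because (A1) is at least $\min(Y,0)$.

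By (A2), each step from an admissible configuration has length at least $ae^{-L}(1-e^{-r})$. Thus at most $C$ values of $\mathcal N$ are admissible. Each has probability at most $m^{-1/2}\le\ell^{-1/8}$.

*Case 2: $m<\ell^{1/4}$.* By (R2), the intensity is $d\gamma(u)\,\nu(dx)$. Divide $(r,\infty)$ into cells of length $r$. Call a cell *heavy* if its $\nu_{s,t}$-mass is at least $1/\ell$, and *light* otherwise. There are at most $\ell^{5/4}$ heavy cells.

The number of large jumps exceeds $\ell^{1/2}$ with probability at most $\ell^{-1/4}$. The sum of the small jumps has variance at most $r\int_{(0,1]}x\,\nu_{s,t}(dx)$. It therefore differs from its mean by more than $r^{1/4}$ with probability at most $Cr^{1/2}$.

Suppose that neither event occurs and that all large jumps lie in heavy cells. Then $\Delta$ belongs to one of at most $(1+\ell^{5/4})^{\sqrt\ell}=r^{-o(1)}$ fixed intervals of length $3r^{1/4}$. By (R1), this occurs together with $G$ with probability at most $r^{\kappa/4-o(1)}$.

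It remains to consider admissible configurations with a large jump in a light cell. Fix any configuration and a time $u$, and let $Y_J$ be the value (A1). If the insertions of $J<J'$ both give admissible configurations, then by (A2)
$$
r\ge|Y_J-Y_{J'}|=(e^{J'-J}-1)\,|Y_{J'}-\alpha(u)|\ge(J'-J)\,ae^{-L}.
$$
The admissible sizes therefore meet at most $C$ cells. By the Mecke formula and the product form of the intensity, the remaining probability is at most $C/\ell$. □

**Lemma A2.** *Let $\Psi$ be the composition of the maps of $3d$ consecutive regular blocks. For all unit vectors $\theta$ and all real $x,y$,*
$$
P^*\{|\Psi^\theta(y)-x|\le r\}\le C\ell^{-1/8}.
$$

*Proof.* The polynomial $\theta\cdot v$ is nonzero and has at most $d-1$ zeros. It therefore keeps one sign on at least one of the $d$ consecutive triples of blocks. Changing the signs of $\theta,x,y$ if necessary, we may assume that it is nonnegative there.

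Condition on the other triples. We must bound $P^*\{\Phi_1^\theta\Phi_2^\theta\Phi_3^\theta(y')\in U\}$, where $|U|\le Cr$ and $\Phi_1,\Phi_2,\Phi_3$ belong to the selected triple.

By compactness of the unit sphere, the integral of $|\theta\cdot v|$ over each block is bounded below uniformly in $\theta$. Hence $\theta\cdot A_2\ge2a$ for some $a>0$ not depending on $\theta$.

If $\Phi_3^\theta(y')>-a$, then $\Phi_2^\theta\Phi_3^\theta(y')\ge a$, and we apply Lemma A1 to $\Phi_1$ given the other two maps. Otherwise $\Phi_3^\theta(y')$ must lie in $(\Phi_1^\theta\Phi_2^\theta)^{-1}(U)\cap(-\infty,-a]$. This interval has length at most $Cr$, and we apply Lemma A1 to $\Phi_3$ given the other two maps. □

The next lemma turns the logarithmic bound into a power bound, on an event that does not depend on the direction or on the scale.

**Lemma A3.** *Let $\Gamma$ be the composition of the maps of $3d^2+d+1$ consecutive regular blocks, and put $\eta=\kappa/\{4(d+1)(2d+1)\}$. There is an event $H$, depending on these blocks and on independent auxiliary variables, such that $P^*(H)\ge1/2$ and*
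$$
P^*\{H,\ |\Gamma^\theta(y)-x|\le r\}\le Cr^\eta
$$
*for all $\theta,x,y$ and $r>0$.*

*Proof.* Write $\Gamma=\Phi_0\Psi_1\Phi_1\cdots\Psi_d\Phi_d$, where each $\Phi_j$ comes from one block and each $\Psi_j$ from $3d$ blocks. Identify a map with its coefficients $(A,S)\in\mathbb R^{d+1}$. A *slab* is the closed region between two parallel hyperplanes. Fix a small $r$, put $\rho=r^{1/(2d+1)}$, and choose an even $n$ comparable to $\rho^{-\kappa/2}$.

*Step 1: a coupling.* Take $n$ independent copies of $\Phi_j$ under $P^*$ and pair them as in Fact B. Choose one copy uniformly at random, together with its partner. The chosen copy has the law of $\Phi_j$.

Using auxiliary variables, we can therefore attach to $\Phi_j$ a map $\Phi_j'$ so that $(\Phi_j,\Phi_j')$ has the law of this pair. We do so independently for each $j$. By Fact B, and by (R1) with a union bound over the possible partners,
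$$
P^*(\Phi_j\in W,\ \Phi_j'\notin W)\le Cn^{-1/(d+1)}\le Cr^{2\eta}\quad\text{for every slab }W, \tag{A3}
$$
$$
P^*(|S_j-S_j'|<\rho)\le Cn\rho^\kappa\le C\rho^{\kappa/2}. \tag{A4}
$$

*Step 2: a good event.* Suppose that $|S_j-S_j'|\ge\rho$ for every $j$. The maps $\Phi_j$ and $\Phi_j'$ then agree at the point $y_j=(A_j'-A_j)/(S_j-S_j')$. Put
$$
z_j=\Phi_0\Psi_1\cdots\Psi_j\Phi_j(y_j),
$$
so that $|z_j|\le C/\rho$. Let $H_r$ be the event that all these inequalities on $S_j-S_j'$ hold and that, for $j=1,\ldots,d$, the point $z_j$ is at distance at least $\rho$ from the affine span of $z_0,\ldots,z_{j-1}$.

That span does not depend on $\Psi_j$, and it lies in a hyperplane. Condition on everything except $\Psi_j$, and apply Lemma A2 in the direction normal to this hyperplane. Together with (A4), this gives
$$
P^*(H_r^c)\le C\ell^{-1/8}. \tag{A5}
$$

On $H_r$, the matrix with rows $z_j-z_0$, $j=1,\ldots,d$, has determinant at least $\rho^d$ in modulus and norm at most $C/\rho$. Consequently
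$$
\max_j|\theta\cdot(z_j-z_0)|\ge c\rho^{2d-1}\quad\text{for every unit vector }\theta. \tag{A6}
$$

*Step 3: the bound at one scale.* Let $W=\{(A,S):|\theta\cdot A+Sy-x|\le r\}$. Let $\Gamma_j$ be obtained from $\Gamma$ by replacing $\Phi_j$ with $\Phi_j'$.

On $H_r$, the maps $\Gamma$ and $\Gamma_j$ send a common point $w_j$ to $z_j$, and their ratios $S$ differ by at least $c\rho$. For each of them,
$$
\theta\cdot A+Sy=\theta\cdot z_j+S(y-\theta\cdot w_j).
$$
If both belong to $W$, subtraction gives $|y-\theta\cdot w_j|\le Cr/\rho$. It follows that $|\theta\cdot z_j-x|\le Cr/\rho=C\rho^{2d}$. For small $r$, (A6) prevents this from holding for every $j$.

Thus, on $H_r$, the event $\Gamma\in W$ forces $\Gamma_j\notin W$ for some $j$. Given all the other factors, the coefficients of $\Gamma$ are an invertible affine function of those of $\Phi_j$, so the preimage of $W$ is a slab. By (A3),
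$$
P^*(H_r,\ \Gamma\in W)\le Cr^{2\eta}.
$$

*Step 4: all scales.* Carry out this construction for each $r_i=2^{-2^i}$, with fresh auxiliary variables. The bounds (A5) are summable, so $H=\bigcap_{i\ge i_0}H_{r_i}$ has probability at least $1/2$ for large $i_0$. If $r_{i+1}<r\le r_i$ and $i\ge i_0$, the probability in the statement is at most $Cr_i^{2\eta}\le Cr^\eta$. Larger $r$ are absorbed into the constant. □

Put $k=\lfloor2/\kappa\rfloor+1$. A *group* consists of the blocks of Lemma A3 followed by $k$ further regular blocks. Its map is $\Theta=\Gamma\Lambda$, where $\Lambda$ comes from the last $k$ blocks. The group is *good* if all its events $G$ and the event $H$ occur. In the next two lemmas, expectations are conditional on the group being good. The maps $\Gamma$ and $\Lambda$ are then still independent.

**Lemma A4.** *There is $\delta\in(0,\kappa]$ such that, for all $\theta$, $x$ and $\omega\ne0$,*
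$$
\big|E\exp\{i\omega(\Theta^\theta)^{-1}(x)\}\big|^2\le C|\omega|^{-\delta}.
$$

*Proof.* Let $Z=(\Gamma^\theta)^{-1}(x)$ and let $Z'$ be an independent copy. Since $\Gamma^\theta$ is a contraction, $|Z-z|\le r$ implies $|\Gamma^\theta(z)-x|\le r$. Lemma A3 gives $P(|Z-Z'|\le r)\le Cr^\eta$.

We have $(\Theta^\theta)^{-1}(x)=X(Z-\theta\cdot A_\Lambda)$, where $X=1/S_\Lambda$. This is a product of $k$ independent bounded variables, whose laws have finite $\kappa/2$-energy by (R1). The Cauchy–Schwarz inequality and Fact A bound the left-hand side of the statement by
$$
E\big|E(e^{i\omega XZ}\mid\Lambda)\big|^2=Ee^{i\omega X(Z-Z')}\le P(|Z-Z'|\le|\omega|^{-1/2})+C|\omega|^{-\tau/2}.
$$
Take $\delta=\min(\eta,\tau)/2$. □

Say that a random vector with characteristic function $f$ has *order* $\beta\ge0$ if
$$
\sup_{|\theta|=1}\int_N^{2N}|f(\omega\theta)|^2\,\frac{d\omega}{\omega}\le CN^{-\beta}\qquad(N\ge1).
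$$
Every random vector has order zero, and a deterministic map $y\mapsto A+Sy$ with $S>0$ preserves the order. If the order exceeds $d$, then $f\in L^2(\mathbb R^d)$ and the vector has a density.

**Lemma A5.** *Let $\varepsilon=\delta/8$. If $Y$ has order $\beta$ and is independent of the map $\Theta$ of a good group, then $\Theta(Y)$ has order $\beta+\varepsilon$.*

*Proof.* Let $(A,S)$ be the coefficients of $\Theta$, with $S\in[s_0,1]$ for some $s_0>0$. Fix $\theta$ and write $a=\theta\cdot A$ and $\sigma=1/S$. Let $f$ be the characteristic function of $Y$, and put $h(\omega)=f(\omega\theta)$ on $[s_0N,2N]$ and $h=0$ elsewhere. For $\omega\in[N,2N]$, the characteristic function of $\Theta(Y)$ at $\omega\theta$ is
$$
Th(\omega)=E\{e^{i\omega a}h(S\omega)\}.
$$

Expand $|Th|^2$ with an independent copy $\Theta'$, and substitute $\omega=u\sigma\sigma'$. Because dilations commute, this exchanges the arguments of $h$:
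$$
\int_0^\infty|Th(\omega)|^2\frac{d\omega}{\omega}
=\int_{s_0^2N}^{2N}E\big\{k_u(\Theta,\Theta')\,h(u\sigma')\,\overline{h(u\sigma)}\big\}\frac{du}{u},
$$
where $k_u(\Theta,\Theta')=\exp\{iu(a-a')\sigma\sigma'\}$. Let $K_u$ be the operator with kernel $k_u$ on the $L^2$ space of the law of $\Theta$. The integrand is at most $\|K_u\|\,E|h(u\sigma)|^2$ in modulus. Hence
$$
\int_0^\infty|Th(\omega)|^2\frac{d\omega}{\omega}\le\sup_{u\ge s_0^2N}\|K_u\|\int_0^\infty|h(u)|^2\frac{du}{u}. \tag{A7}
$$

Bounding the norm of $K_u^*K_u$ by its Hilbert–Schmidt norm gives
$$
\|K_u\|^4\le E_{\Theta_1,\Theta_2}\big|E_\Theta\{\overline{k_u(\Theta,\Theta_1)}\,k_u(\Theta,\Theta_2)\}\big|^2,
$$
where $\Theta,\Theta_1,\Theta_2$ are independent copies. When $\sigma_1\ne\sigma_2$, the phase in the inner expectation equals
$$
u(\sigma_1-\sigma_2)\,\sigma(x-a)=u(\sigma_1-\sigma_2)\,(\Theta^\theta)^{-1}(x),\qquad x=\frac{a_1\sigma_1-a_2\sigma_2}{\sigma_1-\sigma_2}.
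$$
By (R1) for the last block of the group, $P(|\sigma_1-\sigma_2|\le u^{-1/2})\le Cu^{-\kappa/2}$. Outside this event, Lemma A4 bounds the squared inner expectation by $Cu^{-\delta/2}$. Thus $\|K_u\|\le Cu^{-\delta/8}$, uniformly in $\theta$. The last integral in (A7) is at most $CN^{-\beta}$, and the result follows. □

*Proof of Proposition 1.* Divide the blocks into consecutive groups of $n_0=3d^2+d+1+k$ blocks. The groups are independent, and each is good with probability at least $p^{n_0}/2$. Almost surely, infinitely many are good.

Fix an integer $m>d/\varepsilon$, and condition on the indices of the first $m$ good groups. This conditioning is on a product event, so it preserves independence. Condition also on all the jumps outside these $m$ groups. Then
$$
M=D_0\Theta_1D_1\Theta_2\cdots D_{m-1}\Theta_m(y),
$$
where $y$ is deterministic, the $D_j$ are deterministic maps with positive ratios, and the $\Theta_j$ are independent maps of good groups.

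By Lemma A5, this conditional law has order $m\varepsilon>d$, so it is absolutely continuous. The law of $M$ is a mixture of such laws. □

*Proof of Theorem 1.* Assume (a), and let $t_0$ be such that $\zeta_{t_0}$ is not zero-dimensional. If $F_0$ is continuous, we can divide $(0,b)$ into blocks on each of which $\gamma$ increases by $t_0$. By Lemma 1(iv), these blocks are $(\kappa,p)$-regular with the same $\kappa$ and $p$. Proposition 1 gives (c), and (c) implies (b).

Now suppose that every $\zeta_t$ is zero-dimensional. We prove the last assertion, which contradicts (b).

*Step 1: vectors of increments.* Let $X_1,\ldots,X_m$ be increments of $\zeta$ over consecutive intervals starting at zero, let $Z$ be their sum, and fix $\varepsilon>0$. Let $E_n$ be the union of the dyadic intervals of length $2^{-n}$ that contain $Z$ with probability greater than $2^{-n\varepsilon}$. There are at most $2^{n\varepsilon}$ such intervals. By Lemma 1(iii), almost surely $Z\in E_n$ infinitely often.

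Let $L_{n,i}$ be the union of the dyadic intervals of length $2^{-n}$ that contain $X_i$ with probability at most $2^{-2n\varepsilon}$. Conditioning on the other increments gives
$$
P(Z\in E_n,\ X_i\in L_{n,i})\le2\cdot2^{n\varepsilon}\,2^{-2n\varepsilon},
$$
which is summable in $n$. Almost surely, for infinitely many $n$, the vector $(X_1,\ldots,X_m)$ therefore lies in one of $2^{2mn\varepsilon}$ prescribed cubes of side $2^{-n}$. Since $\varepsilon$ is arbitrary, its law is zero-dimensional.

*Step 2: finitely supported prior guesses.* If $F_0$ has finite support, then $I$ is a Lipschitz function of finitely many such increments, so its law is zero-dimensional. These prior guesses are dense in $\mathcal P$.

*Step 3: Baire's theorem.* Construct the means $I_0$ and $I_1$ for two prior guesses from the same subordinator. Since $\zeta$ is increasing,
$$
E|I_0-I_1|\le\int_0^\infty E\big|e^{-\zeta_{\gamma_0(t)}}-e^{-\zeta_{\gamma_1(t)}}\big|\,dt=\int_0^\infty|F_0(t)-F_1(t)|\,dt.
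$$
The law of the mean is thus weakly continuous on $\mathcal P$. For each $\varepsilon$, the prior guesses whose mean admits a cover as in Lemma 1(ii) form an open set, which is dense by Step 2.

The prior guesses having no atom of mass at least $1/n$ also form a dense open set. So do those charging a given open subinterval of $(0,\infty)$ with rational endpoints. Intersect all these sets, taking $\varepsilon=2^{-n}$. Baire's theorem gives the required dense $G_\delta$ set. □

*Proof of the first assertion of Theorem 2.* Choose consecutive blocks satisfying (1). Since $\nu_{s,t}(2^{-n},\infty)\ge Q_n(s,t)$, each satisfies (R2). We verify (R1).

Let $p_k$ be the $k$th summand of $Q_n(s,t)$. For large $n$, either the even or the odd indices $k\le n$ satisfy $\sum p_k\ge c_0n/4$. For each index in that class, extract by thinning a Poisson process of total intensity $p_k$ from the jumps with sizes in $(2^{-k},2^{1-k}]$.

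Its number of points takes each of the values 0 and 1 with probability at least $p_k/e$. We can therefore generate it so that, with probability $2p_k/e$, a fair coin decides between these two values. Condition on everything except the outcomes of the coins. Two outcomes that first differ at index $k$ give values of $\Delta$ differing by more than
$$
2^{-k}-\sum_{j\ge1}2^{1-k-2j}=2^{-k}/3.
$$
An interval of length $2^{-n}/3$ thus contains the value of at most one outcome. Its unconditional probability is at most
$$
\prod_k(1-p_k/e)\le\exp\{-c_0n/(4e)\}.
$$
Hence (R1) holds with $\kappa=c_0/(4e\log2)$, $p=1/2$ and $K=[0,L]$ for large $L$. Proposition 1 applies. □

*Proof of Corollary 1.* Each interval $(2^{-j},2^{1-j}]$ contains at most one $a_k$. If $\inf a_k^{1/k}>0$, it follows that $\xi=\zeta$ satisfies (1) on $(0,1]$. The preceding estimate shows that $\zeta_1$ is not zero-dimensional.

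Otherwise $k=o\{\log(1/a_k)\}$ along a subsequence. Fix $t>0$. The jumps of size at most $a_k$ up to time $t$ have expected sum at most $2ta_k$. With probability tending to one, their sum is at most $a_k^{1/2}$ and the number of larger jumps is at most $2tk$.

On this event the sum of the larger jumps takes at most $2^{(2t+1)k}=a_k^{-o(1)}$ values. So $\zeta_t$ lies, with probability tending to one, in a union of $a_k^{-o(1)}$ intervals of length $a_k^{1/2}$. By Lemma 1(ii), it is zero-dimensional. □

*Proof of the second assertion of Theorem 2.* Given $h(n)=o(n)$, choose integers $1\le n_1<n_2<\cdots$ of density zero such that at least $h(n)$ of them are at most $n$, for all large $n$. Put $a_k=2^{1-n_k}$ and $\nu=\sum_k\delta_{a_k}$.

Then $a_k^{1/k}\to0$. By Corollary 1 and Theorem 1, some continuous, strictly increasing prior guess with finite mean yields a singular $I$. On the other hand, $Q_n(s,t)\ge h(n)$ for large $n$ whenever $\gamma(t)-\gamma(s)\ge1$. □
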